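\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{lems}{Lemma}[section]

\begin{document}
\title{\bf Posterior Contraction and Sample-Size Thresholds in Phylogenetic Latent Space Models for Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phylogenetic latent space models describe $M$ networks on the same $V$ nodes through latent features that diffuse along an unknown ultrametric tree. The available consistency theorem keeps $V$ fixed, gives no rate, leaves out a null set of parameters, and averages the intercept out of each network. We remove these four restrictions, for a fixed and known latent dimension. The shared intercept, the diffusion scale and the tree are jointly identifiable if and only if $V\ge3$. We then study the Yule prior conditioned on $V$ leaves and height one, with an inverse-Gamma birth rate, for a true intercept and scale in a compact set. The posterior contracts in supremum norm at every tree, at rate $\sqrt{V\log(VM)/M}$. If the true tree is drawn from a Yule law with fixed birth rate, the rate improves to $\sqrt{\log V/M}$, which is optimal. Over random true trees whose node ages have joint density at most $L^{V-2}$, with $L>1$ fixed and $V\to\infty$, the posterior is uniformly consistent if and only if $M/V\to\infty$, although a moment estimator needs only $M/\log V\to\infty$. For fixed $V$ and a binary tree with positive branch lengths, we also prove exponentially fast recovery of the topology and a Bernstein--von Mises theorem.
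\end{abstract}

\section{Introduction}\label{sec1}

Latent space models explain the edges of a network by the distances between unobserved node features \citep{hoff}. The phylogenetic latent space model (\textsc{phylnet}) of \citet{pavone} generates these features by Brownian motion on a tree whose leaves are the nodes. When several networks are observed, each has its own features, while the tree $\Upsilon$, the diffusion scale $\sigma$ and the intercept $a$ are shared. The tree summarizes the nested groups in the networks and is the target of inference.

The main theoretical support for the model is Theorem~7 of \citet{pavone}. It combines an identifiability result with the theorem of \citet{doob} to obtain posterior consistency for $(\sigma^2,\Upsilon)$ as the number $M$ of networks grows. It holds for a fixed number $V$ of nodes, outside an unspecified null set, and without a rate. It therefore does not say how large $M$ should be relative to $V$, a relevant question since $M<V$ in both applications of that article. Moreover, the networks are treated there as independent draws from a law in which $a$ has been integrated against its prior. With a shared unknown intercept one needs joint identifiability of $(a,\sigma,\Upsilon)$, and the edge probabilities used in that proof cannot provide it (Remark~\ref{rem:edge}).

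We know of no later consistency theorem for this model. Related theory concerns data recorded directly at the leaves. \citet{steel} and \citet{kirichenko} prove consistency of Bayesian tree reconstruction from molecular sequences, the latter with rates. \citet{gray} bound the error of a clustering algorithm that recovers a tree from observed vectors, and \citet{yao} develop Bayesian inference for ultrametric covariance matrices. For networks, \citet{rastelli} compute moments of latent position models with independent positions. In \textsc{phylnet} the positions are dependent, and they are seen only through binary edges with an unknown intercept.

We first prove that edge and two-star probabilities identify all parameters, with a stability constant that is free of $V$ (Theorem~\ref{thm:id}). This leads to finite-sample bounds for the posterior (Theorem~\ref{thm:main}), which we complement with lower bounds (Theorems~\ref{thm:minimax} and~\ref{thm:lower}). The table shows the resulting conditions for consistency in supremum norm as $V\to\infty$. It assumes a fixed known latent dimension, true $(a,\sigma)$ in a compact set, and the priors of Section~\ref{sec22}.
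\begin{center}
\begin{tabular}{l|l|l}
True tree & Sufficient & Necessary\\ \hline
Drawn from a Yule law with fixed rate & $M/\log V\to\infty$ & $M/\log V\to\infty$\\
Worst law with age density $\le L^{V-2}$, $L>1$ fixed & $M/V\to\infty$ & $M/V\to\infty$\\
Worst tree & $M/(V\log V)\to\infty$ & $M/V\to\infty$
\end{tabular}
\end{center}
The first two thresholds are sharp, whereas a factor $\log V$ remains in the third. The linear requirement comes from the prior and not from a lack of information in the data. This agrees with empirical reports that estimated node ages are sensitive to the branching prior \citep{condamine}.

Our upper bounds follow the testing and prior-mass approach of \citet{schwartz} and \citet{ggv}. As in \citet{kleijn}, a statement that holds on average under the prior is transferred to a fixed parameter. Lower bounds for posteriors by prior mass and change of measure appear in \citet{castillo} and \citet{hoffmann}. The ingredients specific to this article are a monotonicity property of two-star probabilities, the use of label symmetry to remove a logarithm, and a deformation of the tree at its root.

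Section~\ref{sec2} presents the model and its identifiability, Section~\ref{sec3} studies the posterior, and Section~\ref{sec4} discusses what remains open. All proofs are in the Supplementary Material.

\section{Phylogenetic Latent Space Models}\label{sec2}

\subsection{Ultrametric trees and the Yule law}\label{sec21}

Let $\mathbb U_V$ be the set of rooted ultrametric trees of height one with leaves $1,\dots,V$. We identify a tree $\Upsilon$ with the ages $x_{vu}\in[0,1]$ of the most recent common ancestors of pairs of leaves. These satisfy $x_{vv}=0$, $x_{vu}=x_{uv}\le\max(x_{vw},x_{wu})$ and $\max_{v,u}x_{vu}=1$. Multifurcations and terminal branches of length zero are allowed. The associated correlation matrix is $[\Sigma_\Upsilon]_{vu}=1-x_{vu}$. Trees are compared in the merge distortion \citep{eldridge}
\[
d(\Upsilon,\Upsilon_0)=\max_{v,u}|x_{vu}-x^0_{vu}|.
\]

A planar drawing gives each tree a \emph{code} $(o,I,x)$. Here $o$ is an ordering of the leaves, $x=(x_1,\dots,x_{V-1})\in[0,1]^{V-1}$, the index $I$ marks the root so that $x_I=1$, and
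\[
x_{o_io_j}=\max(x_i,\dots,x_{j-1}),\qquad i<j.
\]
Conversely, every code defines a tree. Write $n=V-2$ for the number of non-root ages and $S=\sum_{i\ne I}x_i$ for their sum.

We denote by $\mathrm{Yule}(b)$ the law of a pure-birth tree with rate $b$, started from two lineages at age one, conditioned on having $V$ leaves, and labelled uniformly. By its point-process representation \citep{gernhard,lambert}, it is obtained by drawing independently a uniform $o$, a uniform $I$, and $n$ non-root ages with density $be^{-bx}/(1-e^{-b})$ on $[0,1]$. Their joint density is
\[
g_b(S)=\{b/(1-e^{-b})\}^n e^{-bS}.
\]

\subsection{Model formulation for multiple networks}\label{sec22}

Let $\theta=(a,\sigma,\Upsilon)\in\Theta_V=\R\times(0,\infty)\times\mathbb U_V$, fix $K\ge1$, and put $f(t)=1/(1+e^{-t})$. Independently for $m=1,\dots,M$, the $K\times V$ feature matrix $Z^{(m)}$ has independent $\mathrm N_V(0,\sigma^2\Sigma_\Upsilon)$ rows. Given its columns $z^{(m)}_v$, the adjacency matrix $Y^{(m)}$ has independent entries
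\begin{equation}\label{eq:model}
y^{(m)}_{vu}=y^{(m)}_{uv}\sim\mathrm{Bern}\{f(a-\|z_v^{(m)}-z_u^{(m)}\|)\},\qquad u<v.
\end{equation}
The centering parameters of \citet{pavone} cancel in \eqref{eq:model} and are omitted. We use their priors, under which $a$, $\sigma$ and $\Upsilon$ are independent, with
\begin{equation}\label{eq:prior}
a\sim\mathrm N(0,\sigma_a^2),\quad \sigma^2\sim\mathrm{IG}(\alpha_\sigma,\beta_\sigma),\quad (\Upsilon\mid b)\sim\mathrm{Yule}(b),\quad b\sim\mathrm{IG}(\alpha_b,\beta_b),
\end{equation}
where $\mathrm{IG}$ is the inverse-Gamma law. Their pure-birth prior on trees with $V$ leaves and unit height is read here as the conditioned law of Section~\ref{sec21}. The non-root ages then have prior density $g(S)=\int g_b(S)\,\Pi(db)$. We write $\Pi$ for the prior and its marginals, and $\Pi_M$ for the posterior given $Y^{(1)},\dots,Y^{(M)}$.

The true parameter $\theta_0=(a_0,\sigma_0,\Upsilon_0)$ lies in
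\[
\Theta_V(A)=[-A,A]\times[1/A,A]\times\mathbb U_V
\]
for some $A\ge1$. The prior is not truncated to this set. Unless stated otherwise, $V\ge3$, $M\ge1$, and the positive constants $c,C$ depend only on $A$, $K$ and the hyperparameters in \eqref{eq:prior}. They may change from line to line.

\subsection{Joint identifiability of $(a,\sigma,\Upsilon)$}\label{sec23}

Let $\Psi(\theta)$ collect the edge probabilities $\E_\theta(y_{vu})$ and the two-star probabilities $\E_\theta(y_{vu}y_{vw})$, over distinct nodes $v,u,w$.

\begin{Theorem}\label{thm:id}
There is $\kappa>0$, depending only on $A$ and $K$, such that for all $V\ge3$, $\theta_0\in\Theta_V(A)$ and $\theta\in\Theta_V$,
\begin{equation}\label{eq:stab}
\|\Psi(\theta)-\Psi(\theta_0)\|_\infty\ge2\kappa\min\{1,d(\theta,\theta_0)\},
\end{equation}
where $d(\theta,\theta_0)=\max\{|a-a_0|,|\sigma-\sigma_0|,d(\Upsilon,\Upsilon_0)\}$. In particular, the law of one network identifies $\theta$ when $V\ge3$. It does not when $V=2$.
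\end{Theorem}

Lemma~4 of \citet{pavone} identifies the intercept from the law of the network \emph{given the features}, when $V>2K+1$. Theorem~\ref{thm:id} concerns the marginal law, which is the one sampled repeatedly in \eqref{eq:model}, and requires no relation between $V$ and $K$.

\begin{Remark}\label{rem:edge}
Edge probabilities alone never identify $\theta$. Let $R\sim\chi_K$ and
\begin{equation}\label{eq:p}
s_{vu}=\sigma\sqrt{2x_{vu}},\qquad p(a,s)=\E f(a-sR),
\end{equation}
so that $\E_\theta(y_{vu})=p(a,s_{vu})$. For any $a'>a$, the equation $p(a',s')=p(a,s)$ defines an increasing map $s\mapsto s'$. Applied to the $s_{vu}$ with $v\ne u$, it yields another ultrametric, and hence another parameter with the same edge probabilities. The proof of Theorem~\ref{thm:id} shows that a suitable two-star probability increases strictly along this curve of parameters.
\end{Remark}

\section{Posterior Consistency and Inference}\label{sec3}

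\subsection{Posterior contraction for the tree $\Upsilon$}\label{sec31}

The error of the posterior at $\theta_0$, and its average when the true tree has law $\nu$, are
\[
\Risk_\eps(\theta_0)=\E_{\theta_0}\Pi_M\{d(\theta,\theta_0)>\eps\},\qquad
\Risk_\eps(\nu)=\int\Risk_\eps(a_0,\sigma_0,\Upsilon_0)\,\nu(d\Upsilon_0).
\]
In the second quantity $(a_0,\sigma_0)$ remains fixed, and one tree is drawn for all $M$ networks.

For $L\ge1$, call $\nu$ \emph{$L$-diffuse} if it is induced by a random code whose non-root ages have, given $I$, a joint density at most $L^n$. The law of $I$ and the labelling are arbitrary. For example, take any tree and replace each non-root age in its code by an independent uniform draw from a subinterval of $[0,1]$ of length $1/L$ containing it. The result is $L$-diffuse and lies within distance $1/L$ of the original tree.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:model}--\eqref{eq:prior}. For all $V\ge3$, $M\ge1$, $\eps\in(0,1]$, $|a_0|\le A$ and $\sigma_0\in[1/A,A]$, the following bounds hold.
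\begin{enumerate}
\item[(i)] For every $\Upsilon_0\in\mathbb U_V$, $\ \Risk_\eps(\theta_0)\le\exp\{CV\log(VM)-cM\eps^2\}$.
\item[(ii)] For every $L$-diffuse $\nu$, $\ \Risk_\eps(\nu)\le L^V\exp\{C\sqrt V-cM\eps^2\}$.
\item[(iii)] For $\nu=\mathrm{Yule}(b_0)$ with $b_0\in[1/A,A]$, $\ \Risk_\eps(\nu)\le CV^4\exp\{-cM\eps^2\}$.
\end{enumerate}
\end{Theorem}

For fixed $V$ and $\eps$, the bound in (i) is summable in $M$. Hence the posterior is almost surely consistent at \emph{every} $\theta_0\in\Theta_V$, including multifurcating trees.

\begin{Remark}\label{rem:a}
Theorem~\ref{thm:main} also holds, with $a$ deleted from $\theta$ and $d$, when the intercept is known or is drawn independently from its prior for each network. It therefore contains Theorem~7 of \citet{pavone}, with no exceptional set.
\end{Remark}

\subsection{The number of networks required}\label{sec32}

We first determine what any procedure can achieve. Let $\widehat\Psi$ be the vector of empirical edge and two-star frequencies, and let $\widehat\theta$ minimize $\|\widehat\Psi-\Psi(\theta)\|_\infty$ over the compact set $\Theta_V(A)$.

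\begin{Theorem}\label{thm:minimax}
For $V\ge3$, $\theta_0\in\Theta_V(A)$ and $\eps\in(0,1]$,
\[
\Prob_{\theta_0}\{d(\widehat\theta,\theta_0)>\eps\}\le V^3e^{-2\kappa^2M\eps^2}.
\]
Conversely, fix $(a_0,\sigma_0)$ as above and let $\Upsilon_0\sim\mathrm{Yule}(b_0)$ with $b_0\in[1/A,A]$. Every possibly randomized estimator $\widehat\Upsilon$, even one that knows $(a_0,\sigma_0,b_0)$ and the features, satisfies
\[
\Prob\Big[d(\widehat\Upsilon,\Upsilon_0)\le c\min\big\{1,\sqrt{\log V/M}\big\}\Big]\le e^{-c\sqrt V}.
\]
\end{Theorem}

Thus $\min\{1,\sqrt{\log V/M}\}$ is the minimax rate on $\Theta_V(A)$, and the posterior attains the optimal rate on Yule trees. It does not attain it in general. For $L>1$, put $\zeta=(1-1/L)/3$. Let $\nu_L$ be the $L$-diffuse law with uniform $(o,I)$ and independent non-root ages that are uniform on $[2\zeta,1-\zeta]$.

\begin{Theorem}\label{thm:lower}
Assume \eqref{eq:model}--\eqref{eq:prior}, $V\ge3$, $|a_0|\le A$, $\sigma_0\in[1/A,A]$ and $L>1$. With constants that also depend on $L$,
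\[
\int\E_{\theta_0}\Pi_M\big[d(\Upsilon,\Upsilon_0)\le c\min\{1,V/M\}\big]\,\nu_L(d\Upsilon_0)\le CV^2\exp[-c\min\{V,V^2/M\}].
\]
\end{Theorem}

The cause is the normalization to unit height. Multiplying the non-root ages by $1+\delta$ and dividing $\sigma^2$ by $1+\delta$ changes only the variances of the two root branches. The $M$ networks carry information of order at most $M\delta^2$ about this change, while prior volume is multiplied by $(1+\delta)^{V-2}$. The prior therefore prevails until $\delta$ is of order $V/M$. In particular, the posterior is not minimax when $\log V\ll M\ll V^2/\log V$.

\begin{Corollary}\label{cor}
Assume \eqref{eq:model}--\eqref{eq:prior}. Fix $(a_0,\sigma_0)$, $b_0>0$ and $L>1$, and let $V\to\infty$ with $M=M_V$.
\begin{enumerate}
\item[(i)] $\Risk_\eps(\mathrm{Yule}(b_0))\to0$ for all $\eps>0$ if and only if $M/\log V\to\infty$.
\item[(ii)] $\sup\{\Risk_\eps(\nu):\nu\text{ is $L$-diffuse}\}\to0$ for all $\eps>0$ if and only if $M/V\to\infty$.
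\item[(iii)] $\sup_{\Upsilon_0}\Risk_\eps(\theta_0)\to0$ for all $\eps>0$ if $M/(V\log V)\to\infty$, and only if $M/V\to\infty$.
\end{enumerate}
\end{Corollary}

\subsection{Posterior inference on the topology and the node ages}\label{sec33}

Suppose that $\Upsilon_0$ is binary with positive branch lengths. Let $\mathcal T_0$ be its topology and $\lambda_0$ the length of its shortest internal branch. Parameters whose topology $\mathcal T$ equals $\mathcal T_0$ have coordinates $\vartheta\in\R^V$, consisting of $a$, $\sigma$ and the $V-2$ non-root ages. Let $\dot\ell_0$ and $\mathcal I_0$ be the score and the Fisher information of one network at $\vartheta_0$.

\begin{Theorem}\label{thm:bvm}
Assume \eqref{eq:model}--\eqref{eq:prior}, and let $\theta_0\in\Theta_V(A)$, $V\ge3$, have a binary tree with positive branch lengths. Then
\[
\E_{\theta_0}\Pi_M(\mathcal T\ne\mathcal T_0)\le\exp\{CV\log(VM)-cM\lambda_0^2\}.
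\]
Moreover, $\mathcal I_0$ is nonsingular. For fixed $V$ and $\theta_0$, as $M\to\infty$,
\[
\sup_B\Big|\Pi_M\{\mathcal T=\mathcal T_0,\ \sqrt M(\vartheta-\vartheta_0)\in B\}-\mathrm N_V(\Delta_M,\mathcal I_0^{-1})(B)\Big|\to0
\]
in probability, where $B$ ranges over Borel sets and $\Delta_M=M^{-1/2}\sum_m\mathcal I_0^{-1}\dot\ell_0(Y^{(m)})$.
\end{Theorem}

In this fixed-$V$ setting, the posterior consensus tree at any threshold in $[1/2,1)$ has the true topology with probability tending to one. Equal-tailed credible intervals for $a$, $\sigma$ and the node ages have asymptotically correct coverage.

\section{Conclusions}\label{sec4}

For a fixed node set, the \textsc{phylnet} posterior is consistent at every parameter, with the intercept unknown and shared. When the node set grows, the number of networks required depends on how the true node ages relate to the prior. It is logarithmic in $V$ for Yule trees and linear in $V$ over diffuse laws.

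We have not determined whether $M/V\to\infty$ suffices at every individual tree, so the logarithmic gap in Corollary~\ref{cor}(iii) remains open. Theorem~\ref{thm:lower} is specific to the conditioned Yule prior \eqref{eq:prior}. By contrast, the proof of Theorem~\ref{thm:main}(i) applies to any prior with uniform $(o,I)$ and age density at least $e^{-CV}$. The constants are not explicit, and so the results do not assess any particular data analysis. Sparse networks, in which $a_0\to-\infty$, and an unknown dimension $K$ are not covered.

\bigskip
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

We begin with four lemmas. The first concerns three nodes, which can always be labelled so that $r=s_{12}\le s=s_{13}=s_{23}$. On $\mathcal D=\{(a,r,s):0\le r\le s\}$ define
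\[
\Phi(a,r,s)=\big(p(a,r),\,p(a,s),\,q,\,\tilde q\big),\qquad q=\E(y_{12}y_{13}),\quad\tilde q=\E(y_{13}y_{23}).
\]
By \eqref{eq:p}, $p$ is smooth, $0<\partial_ap\le1/4$, $\partial_sp<0$, $p(a,0)=f(a)$ and $p(a,\infty)=0$.

\begin{lems}\label{lem:three}
The map $\Phi$ is continuous on $\mathcal D$ and has a $C^1$ extension to $\{|r|<2s\}$. For every compact $\mathcal K\subset\mathcal D\cap\{s>0\}$ there is $c>0$, depending on $\mathcal K$ and $K$, such that
\[
\|\Phi(\xi)-\Phi(\xi_0)\|_\infty\ge c\min\{1,\|\xi-\xi_0\|_\infty\},\qquad\xi_0\in\mathcal K,\ \xi\in\mathcal D.
\]
\end{lems}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
\emph{Step 1: regularity.} For independent standard Gaussian vectors $X,W$ in $\R^K$, we may write
\[
z_1-z_2=rX,\quad z_1-z_3=\tfrac r2X+\sqrt{s^2-r^2/4}\,W,\quad z_2-z_3=-\tfrac r2X+\sqrt{s^2-r^2/4}\,W.
\]
This gives continuity. With $f(a-r\|X\|)$ as the conditional probability of the first edge, it also extends $\Phi$ to $\{|r|<2s\}$. On that set the integrands are locally Lipschitz in the parameter, with constant $O(1+\|X\|+\|W\|)$. They are almost surely $C^1$ near any given parameter, because $z_1-z_3$ and $z_2-z_3$ are almost surely nonzero. By dominated convergence, $\Phi$ is $C^1$. The extension of $\tilde q$ is even in $r$.

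\emph{Step 2: injectivity.} Fix the first two coordinates of $\Phi$ at $p_1\ge p_2$. The equations $p(a,r)=p_1$ and $p(a,s)=p_2$ have no solution for $a<a_*=f^{-1}(p_1)$. For $a\ge a_*$ they have a unique solution $r(a)\le s(a)$, continuous in $a$, and $r(a)>0$ when $a>a_*$. We call this a level curve and show that $q$ increases strictly along it.

Let a dot denote differentiation along the curve, at $a>a_*$. Then $\dot r=\omega(r)$ and $\dot s=\omega(s)$, where
\[
\omega(t)=\frac{\E f'(a-tR)}{\E[Rf'(a-tR)]}.
\]
Put $w_t(y)=f'(a-ty)\{1-\omega(t)y\}$. We have $\E w_t(R)=0$, and $w_t$ changes sign once, from positive to negative, at $1/\omega(t)$. Hence every bounded, strictly decreasing $H$ satisfies
\begin{equation}\label{eq:cross}
\E[w_t(R)H(R)]=\E\big[w_t(R)\{H(R)-H(1/\omega(t))\}\big]>0.
\end{equation}

Now $q=\E[f(a-rR)f(a-sR')]$, where $R=\|X\|$, $R'=\|X'\|$, and $X'=(z_1-z_3)/s$ is standard Gaussian with $\mathrm{cov}(X,X')=\rho I_K$ and $\rho=r/(2s)\in(0,1/2]$. Treating $\rho$ as a separate variable gives
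\begin{equation}\label{eq:qdot}
\dot q=\E[w_r(R)f(a-sR')]+\E[f(a-rR)w_s(R')]+\dot\rho\,\partial_\rho q.
\end{equation}
Given $R=y$, the variable $R'^2/(1-\rho^2)$ is noncentral $\chi^2_K$ with noncentrality $\rho^2y^2/(1-\rho^2)$. It is therefore strictly stochastically increasing in $y$, and $\E[f(a-sR')\mid R=y]$ is strictly decreasing. By \eqref{eq:cross}, the first term of \eqref{eq:qdot} is positive. Exchanging $R$ and $R'$ shows the same for the second.

For the third term, note that $t/\omega(t)$ is the mean of the density proportional to $y^{K-1}f'(a-y)e^{-y^2/(2t^2)}$ on $(0,\infty)$. Its derivative in $t$ is $t^{-3}\mathrm{cov}(y,y^2)>0$ under that density. Since $r\le s$,
\[
\dot\rho/\rho=\omega(r)/r-\omega(s)/s\ge0.
\]
The density $\phi_\rho$ of $(X,X')$ satisfies $\partial_\rho\phi_\rho=\sum_k\partial_{x_k}\partial_{x_k'}\phi_\rho$ \citep{plackett}. Integrating by parts once in each variable, against bounded Lipschitz functions, gives
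\[
\partial_\rho q=rs\,\E\Big[f'(a-rR)f'(a-sR')\frac{\langle X,X'\rangle}{RR'}\Big].
\]
Here $\phi_\rho(x,x')$ is a function of $(\|x\|,\|x'\|)$ times $\exp\{\rho\langle x,x'\rangle/(1-\rho^2)\}$. Averaging over $x'\mapsto-x'$ turns the integrand into a nonnegative multiple of $\langle x,x'\rangle\sinh\{\rho\langle x,x'\rangle/(1-\rho^2)\}$. Thus $\partial_\rho q\ge0$ and $\dot q>0$. By continuity, $q$ is strictly increasing on $[a_*,\infty)$, so $\Phi$ is injective on $\mathcal D$.

\emph{Step 3: the differential is injective on $\mathcal D\cap\{s>0\}$.} A vector annihilated by the differentials of the first two coordinates is a multiple of $(1,\omega(r),\omega(s))$. If $r>0$, the derivative of $q$ in this direction is positive by Step~2. If $r=0$, then $\partial_r\tilde q=0$ by evenness, and $\tilde q(a,0,s)=\E[f(a-sR)^2]$. The directional derivative of $\tilde q$ is then $2\E[w_s(R)f(a-sR)]$, which is positive by \eqref{eq:cross}.

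\emph{Step 4: if $\xi_j,\xi_0\in\mathcal D$ and $\Phi(\xi_j)\to\Phi(\xi_0)$, then $\xi_j\to\xi_0$.} Write $\xi_j=(a_j,r_j,s_j)$. Since $f(a_j)\ge p(a_j,r_j)\to p(a_0,r_0)>0$, the $a_j$ are bounded below. Suppose that $a_j\to\infty$ along a subsequence. Because $p(a_0,r_0)<f(a_0+1)$, the level curve through $\xi_j$ contains a point $\xi_j^*$ with intercept $a_0+1$, for large $j$. The inverse of $p(a_0+1,\cdot)$ is continuous, so $\xi^*_j$ converges to the corresponding point $\xi_0^*$ on the curve through $\xi_0$. Step~2 gives
\[
q(\xi_j)\ge q(\xi^*_j)\to q(\xi_0^*)>q(\xi_0),
\]
a contradiction. So the $a_j$ are bounded. The $s_j$ are then bounded as well, since $p(a_j,s_j)$ stays away from zero. By injectivity, every limit point of $\xi_j$ equals $\xi_0$.

\emph{Step 5: conclusion.} If the inequality fails, there are $\xi_j\in\mathcal D$ and $\xi_{0j}\in\mathcal K$, with $\xi_j\ne\xi_{0j}$, such that
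\[
\|\Phi(\xi_j)-\Phi(\xi_{0j})\|_\infty/\min\{1,\|\xi_j-\xi_{0j}\|_\infty\}\to0.
\]
Along a subsequence $\xi_{0j}\to\xi_0\in\mathcal K$, and then $\xi_j\to\xi_0$ by Step~4. Since $\Phi$ is $C^1$, any limit point of $(\xi_j-\xi_{0j})/\|\xi_j-\xi_{0j}\|_\infty$ lies in the kernel of $D\Phi(\xi_0)$. This contradicts Step~3.
\end{proof}

The second lemma compares nearby parameters. It does not require $\Sigma_\Upsilon$ to be invertible.

\begin{lems}\label{lem:comp}
Let $h=1/(V\sqrt M)$, $\gamma=h^2/(9A^2V)$ and $\theta_0\in\Theta_V(A)$, and let $\varphi\in[0,1]$ be a function of the $M$ networks. If $|a-a_0|\le h$, $|\sigma-\sigma_0|\le h/3$ and $d(\Upsilon,\Upsilon_0)\le\gamma$, then $(\E_{\theta_0}\varphi)^2\le C\,\E_\theta\varphi$. Consequently,
\begin{equation}\label{eq:smear}
(\E_{\theta_0}\varphi)^2\le CV^2M\int\E_{(a,\sigma,\Upsilon_0)}\varphi\ \Pi(da,d\sigma).
\end{equation}
\end{lems}

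\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Couple the features of network $m$ as $\sigma G_m\Sigma_\Upsilon^{1/2}$ and $\sigma_0G_m\Sigma_{\Upsilon_0}^{1/2}$, where $G_m$ is a standard Gaussian $K\times V$ matrix. Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|_{\rm op}\le\|P-Q\|_{\rm op}^{1/2}$ \citep[Theorem X.1.1]{bhatia}. Also, the coordinate vectors satisfy $\|\Sigma_\Upsilon^{1/2}(e_v-e_u)\|^2=2x_{vu}\le2$. Hence
\[
\|(\sigma\Sigma_\Upsilon^{1/2}-\sigma_0\Sigma_{\Upsilon_0}^{1/2})(e_v-e_u)\|\le\sqrt2\,h/3+\sqrt2A\sqrt{V\gamma}\le h.
\]
Index the $N=M\binom V2$ possible edges by $i$. Their logits under $\theta$ and $\theta_0$ therefore satisfy $|\psi_i-\psi_i^0|\le h(1+R_i)$, where each $R_i\sim\chi_K$.

Let $Q$ and $Q_0$ be the two laws of the data given the $G_m$, and let $\Lambda(t)=\log(1+e^t)$. Since $\Lambda''\le1/4$ and $Nh^2\le1/2$,
\begin{align*}
\sum_y\frac{Q_0(y)^2}{Q(y)}&=\exp\Big[\sum_i\{\Lambda(2\psi_i^0-\psi_i)+\Lambda(\psi_i)-2\Lambda(\psi_i^0)\}\Big]\\
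&\le\exp\Big[\frac14\sum_i(\psi_i-\psi_i^0)^2\Big]\le\exp\Big[\frac1{4N}\sum_i(1+R_i^2)\Big].
\end{align*}
By Jensen's inequality, the last expression has expectation at most $\E e^{(1+R^2)/4}=e^{1/4}2^{K/2}$. The Cauchy--Schwarz inequality, applied jointly in the data and the $G_m$, gives the first claim. To obtain \eqref{eq:smear}, average it over $(a,\sigma)\in[a_0,a_0+h]\times[\sigma_0,\sigma_0+h/3]$, a set of prior mass at least $ch^2$.
\end{proof}

\begin{lems}\label{lem:g}
The function $g$ is finite, decreasing and log-convex on $(0,\infty)$, with $g(n/2)\le1$ and $g(n)\ge e^{-C\sqrt n}$. For $b_0\in[1/A,A]$ and $S\le n$, we have $g(S)\ge(c/n)\,g_{b_0}(S)$.
\end{lems}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
The function $b/(1-e^{-b})$ is increasing and lies in $[1,1+b]$. Thus $g$ is a finite Laplace transform, which is decreasing and log-convex. Next, $g_b(n/2)=\{(b/2)/\sinh(b/2)\}^n\le1$. The interval $b\in[n^{-1/2},2n^{-1/2}]$ has prior mass at least $ce^{-\beta_b\sqrt n}$, and on it $g_b(n)\ge e^{-2\sqrt n}$. Finally, the interval $b\in[b_0,b_0+1/n]$ has prior mass at least $c/n$, and on it $g_b(S)\ge e^{-1}g_{b_0}(S)$.
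\end{proof}

\begin{lems}\label{lem:tree}
Suppose that $d(\Upsilon,\Upsilon_0)\le\eps$. Then the sorted non-root ages of the two trees differ by at most $\eps$, term by term. Every clade of $\Upsilon_0$ below a branch longer than $2\eps$ is a clade of $\Upsilon$.
\end{lems}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For $t\ge0$, the equivalence relation $x_{vu}\le t$ has $1+\#\{i:x_i>t\}$ classes. Hence $\#\{i:x_i>t+\eps\}\le\#\{i:x_i^0>t\}$, and likewise with the trees exchanged. This proves the first claim. A clade $B$ as in the second claim satisfies $\max_{v,u\in B}x_{vu}<\min_{v\in B,\,w\notin B}x_{vw}$, so it is a clade of $\Upsilon$.
\end{proof}

We now prove the results of the main text.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $\eta=\|\Psi(\theta)-\Psi(\theta_0)\|_\infty$. It suffices to show that $d(\theta,\theta_0)\le C\eta$ whenever $\eta$ is below a small constant depending on $A$ and $K$.

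Choose three nodes that include a pair with $x^0_{vu}=1$, and label them so that $r_0=s_{12}^0\le s_0=s^0_{13}=s^0_{23}=\sqrt2\sigma_0$. Then $(a_0,r_0,s_0)$ belongs to the compact convex set
\[
\mathcal K=\{|a|\le A,\ 0\le r\le s,\ \sqrt2/A\le s\le\sqrt2A\},
\]
which does not depend on $V$. If $\{1,2\}$ is also a closest pair of the triple under $\theta$, Lemma~\ref{lem:three} gives $|a-a_0|\le C\eta$.

Otherwise, after possibly exchanging nodes 1 and 2, we have $s_{13}<s_{12}=s_{23}$. Then
\[
p(a_0,r_0)\le p(a,s_{12})+\eta\le p(a,s_{13})+\eta\le p(a_0,s_0)+2\eta,
\]
so $s_0-r_0\le C\eta$. Since $\Phi$ is Lipschitz on $\mathcal K$, the edge and two-star probabilities of the triple under $\theta$ are within $C\eta$ of those under $(a_0,s_0,s_0)$. The latter are symmetric in the three nodes. We may therefore exchange nodes 2 and 3 and apply Lemma~\ref{lem:three} at $(a_0,s_0,s_0)$. Again $|a-a_0|\le C\eta$.

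For every pair of nodes we now have
\[
|p(a_0,s_{vu})-p(a_0,s_{vu}^0)|\le\eta+|a-a_0|/4\le C\eta.
\]
The function $p(a_0,\cdot)$ is decreasing, with slope at most $-c$ on $[0,\sqrt2A+1]$. For small $\eta$ this forces $|s_{vu}-s^0_{vu}|\le C\eta$. Since $\sigma=\max s_{vu}/\sqrt2$ and $x_{vu}=s_{vu}^2/(2\sigma^2)$, we obtain $d(\theta,\theta_0)\le C\eta$.

Identifiability follows because $A$ is arbitrary. When $V=2$ the network is a single edge, and Remark~\ref{rem:edge} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $\Psi$ has $\binom V2+3\binom V3\le V^3/2$ coordinates. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Prob_\theta\{\|\widehat\Psi-\Psi(\theta)\|_\infty\ge t\}\le V^3e^{-2Mt^2},\qquad\theta\in\Theta_V.
\end{equation}
We first prove that, for the fixed values $(a_0,\sigma_0)$,
\begin{equation}\label{eq:master}
\int\Risk_\eps(a_0,\sigma_0,\Upsilon_0)\,\Pi(d\Upsilon_0)\le CV^3e^{-cM\eps^2}.
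\end{equation}
Put $u(\theta)=\min\{1,\max(|a-a_0|,|\sigma-\sigma_0|)\}$ and
\[
\varphi=\Pi_M\big[\|\widehat\Psi-\Psi(\theta)\|_\infty\ge\kappa\max\{\eps,u(\theta)\}\big].
\]
This statistic does not depend on $\Upsilon_0$. If $d(\theta,\theta_0)>\eps$, then $\min\{1,d(\theta,\theta_0)\}\ge\max\{\eps,u(\theta)\}$. By \eqref{eq:stab} and the triangle inequality, $\Pi_M\{d(\theta,\theta_0)>\eps\}\le\varphi$ whenever $\|\widehat\Psi-\Psi(\theta_0)\|_\infty<\kappa\eps$. Thus
\begin{equation}\label{eq:split}
\Risk_\eps(\theta_0)\le V^3e^{-2\kappa^2M\eps^2}+\E_{\theta_0}\varphi.
\end{equation}
The prior average of $\E_\theta\varphi$ is the probability of the event defining $\varphi$ under the joint law of the parameter and the data. Hence \eqref{eq:hoef} gives
\[
\int\E_\theta\varphi\,\Pi(d\theta)\le V^3e^{-\kappa^2M\eps^2}\int e^{-\kappa^2Mu(\theta)^2}\Pi(d\theta)\le\frac{CV^3}{M}e^{-\kappa^2M\eps^2},
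\]
where we used that $(a,\sigma)$ has a bounded prior density. By Jensen's inequality and \eqref{eq:smear},
\[
\Big(\int\E_{\theta_0}\varphi\,\Pi(d\Upsilon_0)\Big)^2\le CV^2M\int\E_\theta\varphi\,\Pi(d\theta)\le CV^5e^{-\kappa^2M\eps^2}.
\]
Together with \eqref{eq:split}, this proves \eqref{eq:master}.

\emph{Part (i).} The bound is trivial if $M\eps^2<1$, so we may assume that $\eps\ge M^{-1/2}\ge2\gamma$. Let $B=\{\Upsilon:d(\Upsilon,\Upsilon_0)\le\gamma\}$. Fix a code of $\Upsilon_0$. The set $B$ contains all trees with the same $(o,I)$ and with ages within $\gamma$ of those in this code. By Lemma~\ref{lem:g},
\[
\Pi(B)\ge\frac{\gamma^ng(n)}{V!\,(V-1)}\ge e^{-CV\log(VM)}.
\]
For $\Upsilon\in B$, the triangle inequality and Lemma~\ref{lem:comp} give $\Risk_\eps(\theta_0)^2\le C\Risk_{\eps/2}(a_0,\sigma_0,\Upsilon)$. Average this over $B$ and apply \eqref{eq:master}.

\emph{Part (ii).} The prior, the model and $d$ are invariant under relabelling of the nodes. So $\Risk_\eps(a_0,\sigma_0,\Upsilon_0)$ does not depend on the ordering $o$ in a code of $\Upsilon_0$. We may therefore replace $o$ under $\nu$ by an independent uniform ordering. The resulting law has density at most $(V-1)L^n/g(n)\le L^Ve^{C\sqrt V}$ with respect to the prior. Apply \eqref{eq:master}.

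\emph{Part (iii).} By Lemma~\ref{lem:g}, $\mathrm{Yule}(b_0)$ has density at most $CV$ with respect to the prior. Apply \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:a}]
The edge probability is now a known function of $s_{vu}$, namely $p(a_0,\cdot)$ or $\int p(a,\cdot)\,\Pi(da)$. It has a continuous negative derivative, so \eqref{eq:stab} follows from the last step in the proof of Theorem~\ref{thm:id}. In Lemma~\ref{lem:comp}, use equal intercepts in the coupling. Only $\sigma$ is then averaged, and the factor $V^2M$ in \eqref{eq:smear} becomes $V\sqrt M$. The integral of $e^{-\kappa^2Mu^2}$ is at most $CM^{-1/2}$, so the powers of $M$ again cancel. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We have $\|\Psi(\widehat\theta)-\Psi(\theta_0)\|_\infty\le2\|\widehat\Psi-\Psi(\theta_0)\|_\infty$. The upper bound follows from \eqref{eq:stab} and \eqref{eq:hoef}.

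For the lower bound, condition on $(o,I)$ in the code of the true tree and put $x_0=x_V=1$. Select at least $n/3$ non-root indices in one residue class modulo 3. Call a selected index $j$ \emph{active} if $x_j\in[1/4,1/2]$ and $x_{j-1},x_{j+1}\ge3/4$. These events are independent, and each has probability at least $c$. Let $J$ be the set of active indices. For $j\in J$, the leaves $o_j,o_{j+1}$ form a clade whose parent branch reaches age $3/4$.

Give the estimator $(o,I,J)$, the ages $x_i$ for $i\notin J$, all features, and the positions of the Brownian motions at age $3/4$ on these parent branches. Let $D_j$ collect the displacements of the two leaves from that position, over all $M$ networks. Given $(o,I,J)$ and the revealed ages, the pairs $(x_j,D_j)$, $j\in J$, are i.i.d. They are independent of the positions at age $3/4$ and of the features of the other leaves. The networks add no information once the features are known. The conditional law of $(x_j)_{j\in J}$ is therefore a product. The probability of estimating all these ages within $\eps$ is at most $\E\,p_*^{|J|}$, where $p_*$ is the optimal success probability in the problem of estimating one $x_j$ from $D_j$.

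In that problem, $x_j$ has density at least $c$ on $[1/4,1/2]$. Given $x_j=x$, an orthogonal transformation turns $D_j$ into $2MK$ independent centered Gaussians, half with variance $\sigma_0^2x$ and half with variance $\sigma_0^2(3/2-x)$. The corresponding laws satisfy $\mathrm{KL}(P_x,P_{x'})\le CM(x-x')^2$. The two errors of any test between $P$ and $P'$ sum to at least $e^{-\mathrm{KL}(P,P')}/2$ \citep[Lemma 2.6]{tsybakov}. For $\eps\le1/24$ and $x\in[1/4,3/8]$, every estimator $\hat x$ thus satisfies
\[
P_x(|\hat x-x|>\eps)+P_{x+3\eps}(|\hat x-x-3\eps|>\eps)\ge\tfrac12e^{-CM\eps^2}.
\]
Integrating over $x$ gives $1-p_*\ge ce^{-CM\eps^2}$. Take $\eps=c_1\min\{1,\sqrt{\log V/M}\}$, with $c_1\le1/24$ so small that $CM\eps^2\le\frac12\log V$. Then $1-p_*\ge cV^{-1/2}$, and
\[
\E\,p_*^{|J|}\le(1-cV^{-1/2})^{n/3}\le e^{-c\sqrt V}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
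By enlarging $C$, we may assume that $n$ exceeds a large constant and that $M\le V^2$. Put
\[
\delta=c_1\min\{1,V/M\},\qquad\eps=\delta/(20L),
\]
where $c_1\le\zeta/4$ is chosen at the end. For $\Upsilon_0$ in the support of $\nu_L$, let $T\Upsilon_0$ be the tree whose non-root ages are multiplied by $1+\delta$. These ages remain below one. Set $\theta_1=(a_0,\sigma_0/\sqrt{1+\delta},T\Upsilon_0)$.

\emph{Step 1: comparison of the likelihoods.} Under $\theta_0$ and $\theta_1$, the Brownian increments have the same variance on every branch except the two at the root. The networks depend on these two increments only through their difference. If the children of the root have ages $x',x''$ in $\Upsilon_0$, each coordinate of this difference has variance
\[
\tau_0=\sigma_0^2(2-x'-x'')\qquad\text{or}\qquad\tau_1=\sigma_0^2\{2/(1+\delta)-x'-x''\}.
\]
Since $\tau_0\ge2\zeta\sigma_0^2$ and $0\le\tau_0-\tau_1\le2\delta\sigma_0^2$, the number $\lambda=\tau_0/\tau_1-1$ satisfies $0\le\lambda\le4\delta/(3\zeta)\le1/3$. The likelihood ratio of the $MK$ coordinates has second moment $(1-\lambda^2)^{-MK/2}\le e^{CM\delta^2}$ under $\theta_1$. By the Cauchy--Schwarz inequality, $(\E_{\theta_0}\varphi)^2\le e^{CM\delta^2}\E_{\theta_1}\varphi$ for every statistic $\varphi\in[0,1]$. Applying \eqref{eq:smear} at $\theta_1\in\Theta_V(2A)$, we get
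\begin{equation}\label{eq:shift}
(\E_{\theta_0}\varphi)^4\le CV^2Me^{CM\delta^2}\int\E_{(a,\sigma,T\Upsilon_0)}\varphi\ \Pi(da,d\sigma).
\end{equation}

\emph{Step 2: comparison of the prior masses.} Under $\nu_L$, the sum $S$ has mean $(1+\zeta)n/2$. By Hoeffding's inequality, the event $E=\{S\ge(1/2+\zeta/4)n\}$ has probability at least $1-e^{-\zeta^2n/8}$. Within the support of $\nu_L$, divide $E$ into at most $V$ nonempty sets $E_k=E\cap\{k\le S<k+1\}$, with $k$ an integer. Put
\[
S_1=k-\eps n,\qquad S_2=(1+\delta)(k+1).
\]
Let $N_k$ be the set of trees whose non-root ages lie in $[2\zeta-\eps,1-\zeta+\eps]$ and sum to at least $S_1$. By Lemma~\ref{lem:tree}, $N_k$ contains the $\eps$-ball around every tree in $E_k$. As $g$ is decreasing,
\[
\Pi(N_k)\le L^{-n}(1+\delta/10)^ng(S_1).
\]
The image under $T$ of the restriction of $\nu_L$ to $E_k$ is supported on $\{S\le S_2\}$. Its density with respect to the prior is therefore at most
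\[
W_k=L^n(1+\delta)^{-n}/g(S_2).
\]
For large $n$ we have $(1/2+\zeta/8)n\le S_1\le n$ and $S_2-S_1\le2\delta n+2$. By Lemma~\ref{lem:g},
\[
\frac{\log g(S_1)-\log g(S_2)}{S_2-S_1}\le\frac{\log g(n/2)-\log g(S_1)}{S_1-n/2}\le\frac C{\sqrt n}.
\]
Hence $g(S_1)/g(S_2)\le Ce^{\delta n/4}$ for large $n$. Since $\delta\le1/12$, we also have $(1+\delta/10)/(1+\delta)\le e^{-\delta/2}$. It follows that
\begin{equation}\label{eq:mass}
W_k\,\Pi(N_k)\le Ce^{-\delta n/4}.
\end{equation}

\emph{Step 3: conclusion.} Take $\varphi_k=\Pi_M(\Upsilon\in N_k)$, so that $\int\E_\theta\varphi_k\,\Pi(d\theta)=\Pi(N_k)$. Integrating \eqref{eq:shift} over $E_k$ gives
\[
\int_{E_k}(\E_{\theta_0}\varphi_k)^4\,d\nu_L\le CV^2Me^{CM\delta^2}W_k\,\Pi(N_k).
\]
Use \eqref{eq:mass}, sum over $k$ and apply Jensen's inequality. This yields
\[
\int\E_{\theta_0}\Pi_M\{d(\Upsilon,\Upsilon_0)\le\eps\}\,d\nu_L\le e^{-\zeta^2n/8}+\big(CV^3Me^{CM\delta^2-\delta n/4}\big)^{1/4}.
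\]
The constants so far do not depend on $c_1$. Choose $c_1$ so small that $CM\delta\le Cc_1V\le n/8$. Since $M\le V^2$ and $\delta n\ge(c_1/3)\min\{V,V^2/M\}$, the claimed bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sufficiency follows from Theorem~\ref{thm:main}, noting that $M/(V\log V)\to\infty$ implies $V\log(VM)/M\to0$. If $M/\log V$ is bounded along a subsequence, apply Theorem~\ref{thm:minimax} to a draw from the posterior. It gives $\Risk_\eps(\mathrm{Yule}(b_0))\to1$ along that subsequence, for some fixed $\eps>0$. If $M/V$ is bounded along a subsequence, Theorem~\ref{thm:lower} likewise gives $\Risk_\eps(\nu_L)\to1$. This proves necessity in (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
By Lemma~\ref{lem:tree}, $d(\Upsilon,\Upsilon_0)\le\lambda_0/3$ implies $\mathcal T=\mathcal T_0$. The first claim follows from Theorem~\ref{thm:main}(i).

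We apply Theorem~10.1 of \citet{vdv} to the prior conditioned on $\mathcal T=\mathcal T_0$. That theorem gives the stated normal approximation in total variation under three conditions. The model must be differentiable in quadratic mean at $\vartheta_0$, with nonsingular information. There must be uniformly consistent tests of $\vartheta_0$ against the complement of each of its neighborhoods. The prior must have a continuous positive density near $\vartheta_0$.

Near $\vartheta_0$ the matrix $\Sigma_\Upsilon$ is positive definite. The probabilities of the finitely many networks are thus positive and smooth in $\vartheta$, which gives differentiability in quadratic mean. If $\mathcal I_0v=0$ for some $v\ne0$, all these probabilities have derivative zero in direction $v$. Then $\Psi(\vartheta_0+tv)-\Psi(\vartheta_0)=o(t)$. This contradicts \eqref{eq:stab}, because $d$ is the supremum norm in the coordinates $\vartheta$. The tests are supplied by \eqref{eq:stab} and \eqref{eq:hoef}. Each binary tree has $2^{V-1}$ planar drawings, so the conditional prior density is proportional to $g(S)$ times the density of $(a,\sigma)$. It is continuous and positive near $\vartheta_0$.

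Finally, conditioning on $\mathcal T=\mathcal T_0$ changes the posterior by $\Pi_M(\mathcal T\ne\mathcal T_0)$ in total variation. This tends to zero in probability by the first claim.
\end{proof}

\end{document}
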